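# A Three-Cause Test for Identifying NIN-AND Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**—A non-impeding noisy-AND (NIN-AND) tree describes how the causes of an effect reinforce or undermine one another. Xiang and Truong proved that a minimal such tree, with one cause at each root, is identified by its pairwise causal interaction (PCI) function. Their proof uses a root-deletion lemma and an induction with five cases. The same theorem is known in graph theory as the uniqueness of cotrees, where it has a shorter proof through the connected components of a graph and its complement. We give a proof that needs neither the case analysis nor connectivity. It rests on one test: two causes meet before the final gate exactly when some third cause interacts with both in the way opposite to their own interaction.

## 1 INTRODUCTION

The conditional probability table of an effect in a Bayesian network grows exponentially with the number of causes. NIN-AND tree models [XJ07] replace the table by one probability per cause and a tree of gates. Xiang and Truong [XT14] proposed acquiring the tree from its PCI function, which records whether each pair of causes is reinforcing or undermining. The method is sound because of their Theorem 1: a minimal tree with single-cause roots is determined by its PCI function. This paper gives a simpler proof of that theorem for every number of causes.

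The proof in [XT14] is an induction on the number of causes. It inspects the trees over three causes and divides the inductive step into five cases. Two cases delete a root, and one of these needs a separate lemma.

The theorem also has an older form. The reinforcing pairs are the edges of a cograph, and the minimal tree is its cotree, which is unique [CLS81]. This is a special case of Gallai's modular decomposition [Gal67], surveyed in [HP09]. Böcker and Dress [BD98] proved uniqueness for any number of gate types. The simplest earlier proof known to us is the classical one for cotrees. It splits the causes into the connected components of either the graph or its complement, and then recurses.

We keep this recursion and simplify the splitting step, replacing it by a test on three causes. One direction of the test is known: if one pair in a triple differs in type from the other two, then that pair meets first. See [HP09, Lemma 7(1)] and the use of rooted triples in [BD98], [HHH+13]. The observation used here is that *every* pair meeting before the final gate is the exceptional pair of some triple, whatever its type. Hence the triples give the split directly. We are not aware of an earlier proof based on this equivalence. Both directions are proved below, and no cited result is needed.

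Section 2 gives the definitions. Section 3 contains the whole proof. Section 4 compares it with the earlier proofs.

## 2 ROOT-LABELED TREES AND PCI FUNCTIONS

We use the terminology of [XT14], in which arcs run from parents to children. A tree therefore has many roots and one leaf.

**Definition 1.** Let $C$ be a finite set of at least two causes. A *root-labeled tree* (RLT) over $C$ is a finite tree whose arcs are all directed towards one node, the *leaf*. Its *roots*, the nodes without parents, are the elements of $C$. Every other node is a *gate* and has at least two parents. Each gate has a *type*, direct or dual, and each gate other than the leaf differs in type from its child.

The last condition is what it means for the NIN-AND tree to be *minimal*. By this condition, the leaf type fixes all other types. The leaf is direct by default in [XT14]. Here it may have either type.

The *path* of a cause is its directed path to the leaf. Once two paths meet, they continue together.

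**Definition 2.** The *closest common gate* (CCG) of distinct causes $x$ and $y$ is the node at which their paths first meet. The *PCI function* has value $pci(x,y)=udm$ if this gate is direct, and $pci(x,y)=rif$ if it is dual.

The values stand for undermining and reinforcing. To see why, let only $x$ and $y$ be active, with single-causal probabilities $p,q\in(0,1)$. Their CCG is then the only gate with two active inputs. If it is direct, the effect has probability $pq<\min(p,q)$. If it is dual, the effect has probability $1-(1-p)(1-q)>\max(p,q)$.

**Example 1.** Let $c_1$ and $c_2$ be the parents of a direct gate $g_1$. Let $g_1$ and $c_3$ be the parents of a dual gate $g_2$. Let $g_2$ and $c_4$ be the parents of the direct leaf. Then $pci(c_1,c_3)=pci(c_2,c_3)=rif$, and the other four pairs have value $udm$.

The *subtree* at a gate consists of that gate and all its ancestors, with their types unchanged. It is an RLT over its own roots. Two of these roots have the same CCG in the subtree as in the whole tree, so its PCI function is a restriction of $pci$. Isomorphism is defined recursively through subtrees, as in [XT14, Def. 7].

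**Definition 3.** RLTs $L$ and $L'$ over the same causes are *isomorphic*, written $L\equiv L'$, if the following hold.

1) Their leaves have the same root parents.
2) The gate parents of their leaves, if any, can be matched one-to-one so that the subtrees at matched gates are isomorphic.

## 3 EXPRESSIVENESS OF PCI FUNCTIONS

### 3.1 The Three-Cause Test

Group the causes according to the arc by which their paths enter the leaf, and call the groups *blocks*. There are at least two blocks. Two causes are in different blocks exactly when their CCG is the leaf.

**Definition 4.** A *witness* for distinct causes $x,y$ is a third cause $z$ such that $pci(x,z)$ and $pci(y,z)$ both differ from $pci(x,y)$.

Lemma 1 shows that the blocks can be read from the PCI function.

**Lemma 1.** Two distinct causes of an RLT are in the same block iff they have a witness.

*Proof:* Let $x$ and $y$ be in the same block. Their CCG $g$ is not the leaf, so it has a child $h$. Since $h$ has at least two parents, the path of some cause $z$ enters $h$ from a parent other than $g$. Then $h$ is the CCG of $z$ with both $x$ and $y$. As $g$ and $h$ differ in type, $z$ is a witness.

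Let $x$ and $y$ be in different blocks. Any third cause $z$ is outside the block of at least one of them, say $x$. The pairs $x,y$ and $x,z$ then both have the leaf as their CCG, so $z$ is not a witness. $\square$

**Example 2.** In Example 1, $c_3$ is a witness for $c_1,c_2$, and $c_4$ is a witness both for $c_1,c_3$ and for $c_2,c_3$. No pair containing $c_4$ has a witness, because all such pairs have the same value. The blocks are therefore $\{c_1,c_2,c_3\}$ and $\{c_4\}$.

### 3.2 Identifying the Tree

**Theorem 1.** Let $L$ and $L'$ be RLTs over $C$, with PCI functions $pci$ and $pci'$. Then $pci=pci'$ iff $L\equiv L'$ and their leaves have the same type.

*Proof:* An isomorphism preserves the CCG of each pair and its distance from the leaf. This distance and the leaf type determine the type of the CCG. Hence isomorphic trees with the same leaf type have $pci=pci'$.

Conversely, let $pci=pci'$, and use strong induction on $|C|$. By Lemma 1, $L$ and $L'$ have the same blocks. Two causes from different blocks have the leaf as their CCG in both trees, so the leaf types agree. A block with one cause is a root parent of both leaves. Each larger block, if there is any, is the root set of the subtree at a gate parent of each leaf. These two subtrees have fewer than $|C|$ causes and equal PCI functions, so they are isomorphic by induction. By Def. 3, $L\equiv L'$. $\square$

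When both leaves are direct, Theorem 1 reads "$L\equiv L'$ iff $pci=pci'$", which is Theorem 1 of [XT14]. The statement above also shows that trees with different leaf types never share a PCI function.

## 4 COMPARISON WITH EARLIER PROOFS

### 4.1 The Root-Deletion Proof

The proof in [XT14] classifies the ways in which two trees can differ, and shows for each that the PCI functions differ. Lemma 1 concerns a single tree, so no such classification arises. The deletion lemma, the five cases and the inspection of small trees all disappear. The induction passes only to whole subtrees, which are already minimal. Deleting a root, in contrast, can leave a gate with a single parent.

### 4.2 The Connected-Component Proof

In the present terms, the classical proof forms the graph $G$ of reinforcing pairs and finds the blocks as follows.

1) If the leaf is direct, no edge of $G$ joins two blocks.
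2) The causes upstream of a dual gate span a complete multipartite subgraph of $G$ with at least two parts, and such a graph is connected. With step 1, this shows that the blocks of a direct leaf are the components of $G$.
3) If the leaf is dual, the same reasoning is applied to the complement of $G$.
4) The leaf type decides which graph to use. It is either recovered from whether $G$ is connected, or assumed known and tracked through the recursion.

Lemma 1 replaces these four steps, and the recursion that follows is the same. The lemma uses no auxiliary graph, complement or connectivity. It never asks which type a gate has, so one argument serves both leaf types and both kinds of pair. The classical proof is already short, and the saving over it is accordingly smaller than the saving over [XT14].

The test is related to the familiar fact that a connected cograph has diameter at most two. For a direct leaf, that fact places two causes in the same block iff they are adjacent in $G$ or have a common neighbor. This criterion still has two clauses and depends on the leaf type. Lemma 1 removes both features by allowing the witness to lie outside the block, as $c_4$ does in Example 2.

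## 5 CONCLUSION

In a minimal NIN-AND tree with single-cause roots, two causes meet before the leaf exactly when they have a witness. The PCI function therefore determines the blocks and, by recursion, the whole tree. The argument uses only two properties of the tree: every gate has at least two inputs, and adjacent gates differ in type. Like the theorem of [XT14], it concerns exact PCI functions that come from trees, and it does not address functions corrupted by acquisition errors.
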